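# Sparse Canonical Correlation Analysis with More Pairs than Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for sparse canonical correlation analysis (CCA) require the number $r$ of canonical pairs to be at most of order $\sqrt n$, where $n$ is the sample size. We determine how far this restriction can be relaxed when each direction has at most $s$ nonzero entries and the within-view covariances are unknown. For correlations bounded away from zero, and up to logarithmic factors, $s+\sqrt{rs}$ samples are necessary and sufficient to recover the canonical subspace to a small fixed accuracy. In polynomial time, $s^2+s\sqrt r$ samples suffice. Under the planted clique hypothesis, the term $s\sqrt r$ is necessary for recovering every pair whenever it is the larger term. Nearly $n^2$ canonical pairs can therefore be learned from $n$ observations. Our estimator needs no eigengap, incoherence or minimum-entry condition, and it captures the sparse pairs even when other pairs are dense.

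**Keywords:** Multivariate analysis; sparsity; sample complexity; planted clique.

## 1. Introduction

Canonical correlation analysis [1] describes the linear dependence between two sets of measurements on the same subjects. We observe $n$ independent copies of a centered Gaussian vector $(x,y)\in\mathbb R^p\times\mathbb R^q$ with covariance $\Sigma$, whose cross-covariance block can be written as

$$\Sigma_{XY}=\Sigma_XU\Lambda V^\top\Sigma_Y,\qquad U^\top\Sigma_XU=V^\top\Sigma_YV=I_r. \tag{1}$$

The columns $u_j,v_j$ are the canonical directions. The diagonal entries $\lambda_1\ge\dots\ge\lambda_r>0$ of $\Lambda$ are the canonical correlations.

In high dimensions, it is usual to assume that $U$ and $V$ have only $s_u$ and $s_v$ nonzero rows [2–4]. Under this assumption, Wu, Rousseau, Tuzhilina and Donnat [5] introduced ECCAR, a fast regression estimator of $U\Lambda V^\top$ that is consistent when $n\gg s_us_v\log(p+q)/\lambda_r^2$. Its first stage does not use the rank, and its simulated accuracy holds up as $r$ grows from 2 to 5. They also identify the two unknown covariances as the main difficulty of the problem.

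**Towards a theory for many canonical pairs.** These observations raise a basic question: how many pairs can be learned from $n$ samples? Two molecular assays may be linked through thousands of small groups of variables, while the study has a few hundred subjects. Each direction is then sparse, but the union of their supports is large.

Current theory does not cover this situation. Since $s_u,s_v\ge r$, the conditions of [5] force $n\gtrsim r^2$, and so do those for the exhaustive searches of [2, 3]. Individually sparse directions are considered in [2, Section 3.1], with matching bounds only for $r\lesssim\log(p\wedge q)$. One might expect $r\le n$ to be necessary, because the sample cross-covariance has rank at most $n$. We show that the limit is close to $n^2$.

**Contributions.** Suppose that every direction is $s$-sparse. Treat the condition numbers, the smallest canonical correlation and the target accuracy as constants.

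(1) We construct an estimator that captures every canonical pair, in a subspace of dimension close to $r$, from

$$n\gtrsim s\log(p+q)+\sqrt{rs\log(p+q)}$$

samples. A polynomial-time version needs the same bound with $s^2$ in place of $s$ (Theorem 3.1). Supports may overlap arbitrarily and correlations may be tied.

(2) We prove that every estimator needs $n\gtrsim s+\sqrt{rs}$ samples (Theorem 3.4).

(3) We show that the unknown covariances create a new computational barrier. When $r\ge s^2$, the planted clique hypothesis implies that capturing every pair in polynomial time takes $(s\sqrt r)^{1-o(1)}$ samples (Theorem 3.5). This can be far above the barrier $s^2$ for a single pair [3, 6].

Together, these results say that the familiar thresholds $s$ and $s^2$ apply to the effective sample size $n^2/(n+r)$.

**Notations.** Put $d=p+q$ and $\ell=\log d$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{11}$ for the sum of absolute entries. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the semidefinite order. All projectors are orthogonal.

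**Parameter Space.** Throughout, the eigenvalues of $\Sigma_X$ and $\Sigma_Y$ lie in $[1/M,M]$ for a known $M\ge2$. Define

$$\Sigma_0=\operatorname{diag}(\Sigma_X,\Sigma_Y),\qquad K_\mu=\Sigma-(1+\mu)\Sigma_0 .$$

A *canonical pair with correlation* $\mu>0$ is a nonzero stacked vector $w=(u;v)$ with $K_\mu w=0$. It is *$s$-sparse* if $u$ and $v$ each have at most $s$ nonzero entries. Let

$$R=\sum_j\lambda_j^2\le r,\qquad r(t)=\#\{j:\lambda_j>t\}.$$

The class $\mathcal C(r,s,\lambda;M)$ consists of the covariances that have a representation (1) in which all $r$ pairs are $s$-sparse and $\lambda_r\ge\lambda$. We denote by $P^\star$ the projector onto the span of the stacked vectors $(u_j;v_j)$.

## 2. CCA through instruments

### 2.1 The population case

A sparse pair of variates can be correlated without being canonical. Suppose that $\xi,\xi'\in\mathbb R^m$ hold $m$ canonical pairs of variates, and let $g$ be a dense unit vector. Noisy copies $x_0$ of $g^\top\xi$ and $y_0$ of $g^\top\xi'$ are strongly correlated with each other, and only weakly correlated with any other single variable. Yet they belong to no canonical direction. We call $(x_0,y_0)$ a *decoy*.

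A decoy $w$ has $K_\mu w\neq0$, but estimating $\|K_\mu w\|^2$ directly costs about $\sqrt d$ samples. We instead estimate $\|PK_\mu w\|^2$ for a projector $P$ of rank $O(R)$, whose range plays the role of a set of instruments. True pairs pass this test for every $P$. The next lemma shows how to build $P$ and how to use it.

**Lemma 2.1.** *Let $P$ be any projector, $\eta>0$ and $0<\tau\le\lambda\le1$. There exist a matrix $F^\star$ with $0\preceq F^\star\preceq I-P$ and $\operatorname{tr}F^\star\le2R$, and a projector $G^\star$ of rank at most $r(\lambda-\tau)$, such that for all $\mu\in[\lambda,1]$,*

$$\mu(I-P)+MK_\mu\preceq\eta I+\frac{M^4}{2\eta}\big(F^\star+K_\mu PK_\mu\big), \tag{2}$$

$$I-G^\star\preceq\frac{5M^2}{\tau^2}\big(I-P+K_\mu PK_\mu\big). \tag{3}$$

Consider the unit vectors for which $w^\top K_\mu w$ and $PK_\mu w$ are both small. By (2), those far from the range of $P$ all have substantial weight under one matrix of trace at most $2R$. Adding its leading eigenvectors to $P$ makes progress on all of them at once. By (3), those close to the range of $P$ lie near one subspace of the correct dimension. The lemma does not use sparsity, which is needed only to control sampling error.

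### 2.2 The sample case

For a $d\times d$ matrix $A$, define $h_i(A)=\max_{Z\in\mathcal Z_i}\langle A,Z\rangle$, where

$$\mathcal Z_0=\{ww^\top:\|w\|=1,\ \|w\|_0\le2s\},\qquad \mathcal Z_1=\{Z\succeq0:\operatorname{tr}Z=1,\ \|Z\|_{11}\le2s\}.$$

Thus $h_0$ is a sparse eigenvalue and $h_1$ is its semidefinite relaxation [7]. Note that $\mathcal Z_0\subset\mathcal Z_1$. Given $0<\tau\le\lambda\le1$, set

$$\eta=\frac{\tau^5}{180M^2},\quad a=\frac{M^4}{2\eta},\quad b=\frac{5M^2}{\tau^2},\quad \delta=\frac{\eta}{4a},\quad T=\Big\lceil\frac a\eta\Big\rceil,$$

and let $\mathcal G=\{\lambda+j\delta/M:j=0,1,\dots\}\cap[\lambda,1]$.

Split the data into $2(T+1)$ batches of size $n_0=\lfloor n/(2T+2)\rfloor$. Each program below uses two fresh batches. These give independent sample versions $\widehat K_\mu$ and $\widehat K'_\mu$ of $K_\mu$.

**Algorithm 1.** *Input:* the data, $s,M,\lambda,\tau$, and $h\in\{h_0,h_1\}$.

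1. **Growing the instruments.** Set $P_1=0$. For $t=1,\dots,T$, let $F_t$ minimize $\operatorname{tr}F$ subject to $0\preceq F\preceq I-P_t$ and
$$h\Big(\mu(I-P_t)+M\widehat K_\mu-a\big(F+\widehat K_\mu P_t\widehat K'_\mu\big)\Big)\le2\eta\quad\text{for all }\mu\in\mathcal G. \tag{4}$$
Let $Q_t$ project onto the eigenvectors of $F_t$ with eigenvalue above $\eta/a$. Set $P_{t+1}=P_t+Q_t$.

2. **Removing decoys.** With $P=P_{T+1}$, let $\widehat G$ minimize $\operatorname{tr}G$ subject to $0\preceq G\preceq I$ and
$$h\Big(I-G-b\big(I-P+\widehat K_\mu P\widehat K'_\mu\big)\Big)\le\tau^2/6\quad\text{for all }\mu\in\mathcal G. \tag{5}$$

3. **Output.** Return the span $\widehat{\mathcal W}$ of the eigenvectors of $\widehat G$ with eigenvalue at least $1-\tau/3$, and its projector $\widehat P$.

In each program, any feasible point with objective within $\tau/4$ of the minimum may be used. If a program is infeasible, return $\{0\}$.

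### 2.3 Computational complexity

With $h=h_1$, the algorithm solves $T+1$ bounded convex programs whose constraints are evaluated by semidefinite programming. The proof of Theorem 3.1 shows that, with high probability, (4) and (5) can be met with a margin depending only on $M$ and $\tau$. The ellipsoid method therefore finds the required points in polynomial time. With $h=h_0$, evaluating the constraints requires a search over supports.

## 3. Theoretical Guarantees

### 3.1 Consistency at any rank

Our main upper bound assumes nothing about $\Sigma$ beyond the bounds on its diagonal blocks.

**Theorem 3.1.** *Let $\omega=s\ell$ if $h=h_0$, and $\omega=s^2\ell$ if $h=h_1$. There is an absolute constant $C$ such that, if*

$$n\ge(M/\tau)^C\big(\omega+\sqrt{R\,\omega}\big), \tag{6}$$

*then the following hold with probability at least $1-1/d$:*

*(a) $\dim\widehat{\mathcal W}\le(1+\tau)\,r(\lambda-\tau)$;*

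*(b) every $s$-sparse canonical pair $w$ with correlation at least $\lambda$ satisfies $\sin^2\angle(w,\widehat{\mathcal W})\le\tau$.*

The other pairs may be dense, and their correlations may equal or exceed those of the sparse pairs. In particular, $U\Lambda V^\top$ need not be sparse. When all pairs are sparse, we also obtain a bound in the usual subspace loss.

**Corollary 3.2.** *If $\Sigma\in\mathcal C(r,s,\lambda;M)$, then on the event of Theorem 3.1,*

$$\frac1r\|\widehat P-P^\star\|_F^2\le3M^2\tau,\qquad |\dim\widehat{\mathcal W}-r|\le M^2\tau r .$$

For fixed $M$ and $\lambda$, letting $\tau$ decrease slowly gives consistency whenever $n/(\omega+\sqrt{r\omega})\to\infty$. Projecting $\widehat{\mathcal W}$ onto the coordinates of either view estimates the span of $U$ or of $V$.

**Remark 3.3 (More than two views).** Wu et al. [5] raise the extension to $k>2$ datasets as a direction for future work. Let $\Sigma_0$ be the block-diagonal part of $\Sigma$, and put $K_\mu=(\Sigma-\Sigma_0)/(k-1)-\mu\Sigma_0$. The generalized eigenvalues still lie in $[-1,1]$. With $2R$ replaced by the sum of their squares, the proof of Theorem 3.1 applies, with constants that also depend on $k$.

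### 3.2 Rank selection

Algorithm 1 uses neither $r$ nor $R$, and Corollary 3.2 shows that its output dimension estimates the rank. More generally, suppose that all pairs are sparse and run the algorithm at any level $\lambda\ge\tau$. The same proof gives

$$(1-M^2\tau)\,\#\{j:\lambda_j\ge\lambda\}\le\dim\widehat{\mathcal W}\le(1+\tau)\,\#\{j:\lambda_j>\lambda-\tau\}. \tag{7}$$

Varying $\lambda$ thus approximates the population screeplot, even if it has many more than $n$ nonzero values.

### 3.3 The statistical limit

**Theorem 3.4.** *There are absolute constants $c,M_0>0$ with the following property. Let $r\ge2$, $s\ge3$, $p\wedge q\ge3r+s$, $\lambda\le1/8$ and $M\ge M_0$. If $n\le c(s+\sqrt{rs})$, then every estimator $\widehat P$ satisfies*

$$\sup_{\Sigma\in\mathcal C(r,s,\lambda;M)}\mathbb P\Big(\frac1r\|\widehat P-P^\star\|_F^2>\frac1{40}\Big)\ge\frac12 .$$

The sample size in Corollary 3.2 with $h=h_0$ is therefore optimal up to logarithmic factors.

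### 3.4 The computational limit

We use the following consequence of Hypothesis A of [3]. As in the main text of that paper, real arithmetic and sampling from explicit univariate densities have unit cost.

**Planted clique hypothesis.** Let $\limsup\log k/\log D<1/2$. Consider testing the random graph $G(D,1/2)$ against the same graph with a clique planted on $k$ uniformly chosen vertices. No randomized polynomial-time test has both error probabilities tending to zero, even along a subsequence.

**Theorem 3.5.** *Assume this hypothesis. Fix $0<\alpha\le1/2$, $0<\beta<\alpha+1/2$, $\lambda\le1/8$ and $M\ge M_0$. Let $s=\lceil r^\alpha\rceil$ and $n=\lceil r^\beta\rceil$, and let $p,q\ge201r$ be polynomially bounded in $r$. No randomized polynomial-time estimator achieves*

$$\dim\widehat{\mathcal W}\le2r\quad\text{and}\quad\max_{j\le r}\sin^2\angle\big((u_j;v_j),\widehat{\mathcal W}\big)\le\tfrac12 \tag{8}$$

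*with probability at least $1/2$ for all large $r$ and all $\Sigma\in\mathcal C(r,s,\lambda;M)$.*

Capturing every pair thus takes $r^{(1+\alpha)/2+o(1)}$ samples without computational constraints, and $r^{1/2+\alpha+o(1)}$ samples in polynomial time. In the hard instances, the hidden direction is the leading eigenvector of a Schur complement of $\Sigma_X$. They would be trivial if $\Sigma_X$ were known.

## 4. Conclusion

For individually sparse directions, the sample complexity of CCA grows as the square root of the rank, and the statistical and polynomial-time thresholds separate by a factor of $\sqrt s$ at high rank.

Our results concern sample complexity at a fixed accuracy. The dependence on $M/\tau$ is polynomial but not optimized, and the algorithm is much slower than ECCAR. We do not determine the sharp dependence on $\tau$ or on vanishing correlations. Whether the barrier $s\sqrt r$ also applies to the average loss of Corollary 3.2 remains open.

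## Appendix A. Related Works

Table 1 compares sample-size conditions. The earlier results give explicit rates for the total Frobenius error, several of them minimax, and are sharper than ours at small rank. We know of no earlier guarantee for canonical directions that allows $r>n$.

| Method | Sample-size condition | Polynomial time | Largest rank allowed |
|---|---|---|---|
| Exhaustive search [2, 3] | $(s_u+s_v)(r+\ell)$ | No | $\sqrt n$ |
| CoLaR [3], ECCAR [5] | $s_us_v\ell$ | Yes | $\sqrt{n/\ell}$ |
| Algorithm 1 with $h_0$ | $s\ell+\sqrt{rs\ell}$ | No | $n^2/(s\ell)$ |
| Algorithm 1 with $h_1$ | $s^2\ell+s\sqrt{r\ell}$ | Yes | $n^2/(s^2\ell)$ |

*Table 1. Orders of magnitude for fixed $M$ and $\lambda$. In our class, $r\le s_u,s_v\le rs$.*

Several ingredients have precedents. Testing a residual against instruments goes back to Anderson and Rubin [8], and the square-root cost of many instruments appears in [9]. Inequality (3) is a Rayleigh–Ritz argument, and enlarging a trial subspace is in the spirit of Davidson's method [10]. A square-root law for sketching entrywise sparse matrices was proved in [11].

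On the lower-bound side, hiding a signal in an unknown design covariance is used in [12]. Planted clique reductions for sparse PCA began with [13], and [3] reduces sparse PCA to rank-one CCA. Step 1 of Appendix D.3 uses the Gaussianization of [14] and the random rotations and subsampling of [15, 16]. The new ingredients are inequality (2), the algorithm built on it, and the rank-dependent simulation in Lemma D.1.

## Appendix B. Technical lemmas

We use the following standard results.

**(F1)** [17] An $m\times k$ standard Gaussian matrix $G$ has $\mathbb E\|G\|\le\sqrt m+\sqrt k$, and $\|G\|\le\sqrt m+\sqrt k+\sqrt{2t}$ with probability at least $1-e^{-t}$. The sample covariance of $m$ draws from $\mathcal N_k(0,\Gamma)$ satisfies $\mathbb E\|\widehat\Gamma-\Gamma\|\le C\|\Gamma\|(\sqrt{k/m}+k/m)$.

**(F2)** [18, Theorem 5.17] Let $f$ be a function of independent Haar matrices in $SO(s)$ that is 1-Lipschitz for the joint Frobenius norm. Then $\mathbb P(f\ge\mathbb Ef+t)\le e^{-(s-2)t^2/24}$.

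**(F3)** (Fano's inequality.) Let $\theta$ be drawn from a prior and the data from $P_\theta$. Suppose that every fixed estimate succeeds with prior probability at most $\epsilon$. Then, for any law $P_0$, every estimator succeeds with probability at most $(\mathbb E\,\mathrm{KL}(P_\theta\|P_0)+\log2)/\log(1/\epsilon)$.

**(F4)** [19] For $m\le D-4$, the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt D$ in $\mathbb R^D$ are within total variation $2(m+3)/(D-m-3)$ of $\mathcal N(0,I_m)$.

**(F5)** [20] If $0\preceq A_i\preceq I_N$ are independent and $\sum_i\mathbb EA_i\preceq\nu I$, then $\mathbb P(\|\sum_iA_i\|\ge x)\le N(e\nu/x)^x$ for $x\ge e\nu$.

**Lemma B.1.** *Fix a projector $P$ of rank at most $D$, a level $\mu\in[0,1]$, unit vectors $f,g$, and $1\le t\le n_0$. With probability at least $1-Ce^{-t}$, both $|f^\top(\widehat K_\mu-K_\mu)g|$ and $|f^\top(\widehat K_\mu P\widehat K'_\mu-K_\mu PK_\mu)g|$ are at most*

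$$CM^2\sqrt t\,\Big(\frac1{\sqrt{n_0}}+\frac{\sqrt D}{n_0}\Big).$$

*Proof.* Drop the subscript $\mu$. The matrix $\widehat K$ is a combination, with coefficients at most 2 in modulus, of three matrices $J\widehat\Sigma J$. Here $J$ is the identity or the coordinate projector of one view. Since $\|\Sigma\|\le2M$, Bernstein's inequality for products of Gaussians gives, for any fixed vector $z$,

$$|f^\top(\widehat K-K)z|\le CM\|z\|\sqrt{t/n_0} \tag{9}$$

with probability at least $1-6e^{-t}$. This proves the first claim. For the second, write

$$f^\top(\widehat KP\widehat K'-KPK)g=f^\top(\widehat K-K)P\widehat K'g+(PKf)^\top(\widehat K'-K)g .$$

The last term is bounded by (9), because $\|K\|\le2M$. Let $\mathbf Z$ be the data matrix of the second batch. By (F1), with probability at least $1-2e^{-t}$,

$$\|PJ\widehat\Sigma'Jg\|\le n_0^{-1}\|\mathbf ZJP\|\,\|\mathbf ZJg\|\le CM\big(1+\sqrt{D/n_0}\big).$$

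The same bound, with a larger $C$, holds for $\|P\widehat K'g\|$. Now condition on the second batch and apply (9) with $z=P\widehat K'g$. ∎

## Appendix C. Proofs of the upper bounds

### C.1 Proof of Lemma 2.1

Let $S=\Sigma_0^{1/2}$ and $L=S^{-1}(\Sigma-\Sigma_0)S^{-1}$. The nonzero eigenvalues of $L$ are $\pm\lambda_j$, so $\|L\|\le1$ and $\|L\|_F^2=2R$. Also $K_\mu=S(L-\mu I)S$.

Let $\Pi$ project onto the orthogonal complement of $S\operatorname{range}(P)$. Fix $w\in\mathbb R^d$ and put $z=Sw$. Since $\|\Pi z\|$ is the minimum of $\|S(w-w')\|$ over $w'\in\operatorname{range}(P)$,

$$M^{-1}\|(I-P)w\|^2\le\|\Pi z\|^2\le M\|(I-P)w\|^2. \tag{10}$$

Moreover,

$$\|(I-\Pi)(L-\mu I)z\|=\max_{w'\in\operatorname{range}(P),\ \|Sw'\|\le1}w'^\top K_\mu w\le\sqrt M\,\|PK_\mu w\|. \tag{11}$$

**Step 1: Inequality (2).** Set $F^\star=M^{-1}S\Pi L^2\Pi S$. By (10), $0\preceq F^\star\preceq I-P$. Its trace is $M^{-1}\|L\Pi S\|_F^2\le2R$. Splitting $w^\top K_\mu w=z^\top(L-\mu I)z$ along $\Pi$ and $I-\Pi$ gives

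$$\mu\|\Pi z\|^2+w^\top K_\mu w=z^\top L\Pi z+z^\top(I-\Pi)(L-\mu I)z .$$

We have $\|z\|\le\sqrt M\|w\|$ and $\|L\Pi z\|^2=Mw^\top F^\star w$. Multiplying by $M$ and using (10) and (11), we obtain

$$\mu\|(I-P)w\|^2+Mw^\top K_\mu w\le M^2\|w\|\Big(\sqrt{w^\top F^\star w}+\|PK_\mu w\|\Big).$$

The right side is at most $\eta\|w\|^2+\frac{M^4}{2\eta}\big(w^\top F^\star w+\|PK_\mu w\|^2\big)$, which proves (2).

**Step 2: Inequality (3).** Let $L_P=(I-\Pi)L(I-\Pi)$, and let $\mathcal E$ be the span of its eigenvectors with eigenvalue above $\lambda-\tau$. As $\lambda-\tau\ge0$, we have $\mathcal E\subset\ker\Pi$. The quadratic forms of $L$ and $L_P$ therefore agree on $\mathcal E$, and the Courant–Fischer theorem gives $\dim\mathcal E\le r(\lambda-\tau)$.

All other eigenvalues of $L_P$ are at most $\mu-\tau$. Using

$$(L_P-\mu I)z=(I-\Pi)(L-\mu I)z-(I-\Pi)L\Pi z-\mu\Pi z$$

with (10) and (11), we get

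$$\tau\operatorname{dist}(z,\mathcal E)\le\|(L_P-\mu I)z\|\le\sqrt M\big(\|PK_\mu w\|+2\|(I-P)w\|\big).$$

Let $G^\star$ project onto $S^{-1}\mathcal E$. Then $\|(I-G^\star)w\|\le\sqrt M\operatorname{dist}(z,\mathcal E)$. Squaring and applying the Cauchy–Schwarz inequality gives (3). ∎

### C.2 Proof of Theorem 3.1

Let $\mathcal Z$ be the set that defines $h$, and put $D=T^2(2R+1)$. We regard program (5) as round $T+1$.

**Step 1: Sampling error.** Call round $t$ *good* if, for all $\mu\in\mathcal G$ and $Z\in\mathcal Z$,

$$|\langle\widehat K_\mu-K_\mu,Z\rangle|\le\delta,\qquad|\langle\widehat K_\mu P_t\widehat K'_\mu-K_\mu P_tK_\mu,Z\rangle|\le\delta. \tag{12}$$

Condition on the earlier batches, and suppose that $\operatorname{rank}P_t\le D$. We apply Lemma B.1 with a union bound.

For $\mathcal Z_0$, take a $1/4$-net of the unit sphere on each support of size at most $2s$. The union of these nets has $\exp(O(s\ell))$ points, and the supremum of the modulus of a quadratic form is at most twice its maximum over them. For $\mathcal Z_1$, apply the lemma to the $d^2$ entries and use $\|Z\|_{11}\le2s$.

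In both cases, with conditional probability at least $1-1/(d(T+1))$, all the errors in (12) are at most

$$CM^2\sqrt{\omega\log\big(e(T+1)|\mathcal G|\big)}\,\Big(\frac1{\sqrt{n_0}}+\frac{T\sqrt{2R+1}}{n_0}\Big).$$

The quantities $T$, $|\mathcal G|$ and $1/\delta$ are bounded by fixed powers of $M/\tau$. Condition (6) thus makes this bound at most $\delta$. It also ensures that the deviation parameter used in Lemma B.1 is at most $n_0$.

**Step 2: The instruments stay small.** In a good round $t\le T$, inequality (2) shows that $F^\star$ makes the left side of (4) at most $\eta+(M+a)\delta\le3\eta/2$. Here we used $M\le a$. Hence $\operatorname{tr}F_t\le2R+1$, and

$$\operatorname{rank}Q_t\le(a/\eta)(2R+1)\le T(2R+1).$$

Since $F_t\preceq I-P_t$, the ranges of $Q_t$ and $P_t$ are orthogonal, so $P_{t+1}$ is a projector. By induction, with probability at least $1-1/d$, all ranks are at most $D$ and all $T+1$ rounds are good. We work on this event.

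**Step 3: The instruments cover every sparse pair.** Let $w$ be an $s$-sparse canonical pair of unit norm and correlation $\lambda_w\ge\lambda$. Choose $\mu\in\mathcal G$ with $0\le\lambda_w-\mu\le\delta/M$. Then $K_\mu w=(\lambda_w-\mu)\Sigma_0w$, so $w^\top K_\mu w\ge0$ and $\|K_\mu w\|\le\delta$. Since $ww^\top\in\mathcal Z$, (12) gives, in every round,

$$w^\top\widehat K_\mu w\ge-\delta,\qquad w^\top\widehat K_\mu P_t\widehat K'_\mu w\le2\delta. \tag{13}$$

Insert $ww^\top$ into (4). Using $\mu\ge\tau$, $(M+2a)\delta\le\eta$ and $F_t\preceq Q_t+(\eta/a)I$, we find

$$\tau\|(I-P_t)w\|^2\le3\eta+a\,w^\top F_tw\le4\eta+a\|Q_tw\|^2 .$$

The $Q_t$ have mutually orthogonal ranges, so $\sum_t\|Q_tw\|^2\le1$. The left side is nonincreasing in $t$. Averaging over $t\le T$ yields

$$\|(I-P_{T+1})w\|^2\le\frac{4\eta+a/T}{\tau}\le\frac{5\eta}{\tau}. \tag{14}$$

**Step 4: The final subspace.** Note that $b\eta=\tau^3/36$. By (3) and (12), $G^\star$ makes the left side of (5) at most $b\delta\le\tau^3/36$. Hence $\operatorname{tr}\widehat G\le r(\lambda-\tau)+\tau/4$, and

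$$\dim\widehat{\mathcal W}\le\frac{r(\lambda-\tau)+\tau/4}{1-\tau/3}.$$

The right side is below 1 if $r(\lambda-\tau)=0$, and is at most $(1+\tau)r(\lambda-\tau)$ otherwise. This proves (a).

For $w$ as in Step 3, (5), (13) and (14) give

$$w^\top(I-\widehat G)w\le\frac{\tau^2}6+b\Big(\frac{5\eta}\tau+2\delta\Big)\le\frac{\tau^2}6+\frac{6b\eta}{\tau}=\frac{\tau^2}3 .$$

Since $I-\widehat G\succeq(\tau/3)(I-\widehat P)$, part (b) follows. ∎

### C.3 Proof of Corollary 3.2

Let $W$ have columns $(u_j;v_j)/\sqrt2$. Then $W^\top\Sigma_0W=I_r$, so $M^{-1}I\preceq W^\top W\preceq MI$ and $P^\star\preceq MWW^\top$. By part (b),

$$\operatorname{tr}\big((I-\widehat P)P^\star\big)\le M\|(I-\widehat P)W\|_F^2\le M^2\tau r .$$

Thus $\dim\widehat{\mathcal W}\ge\operatorname{tr}(\widehat PP^\star)\ge(1-M^2\tau)r$. Both claims follow from part (a) and the identity

$$\|\widehat P-P^\star\|_F^2=\dim\widehat{\mathcal W}-r+2\operatorname{tr}\big((I-\widehat P)P^\star\big).$$

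Keeping only the columns with $\lambda_j\ge\lambda$ proves (7). ∎

## Appendix D. Proofs of the lower bounds

### D.1 From a weak spike to a strong canonical pair

The next lemma hides strong canonical pairs among decoys, using only data with a weak spike. We label $N$ coordinates in each view as *outer*. Let $E:\mathbb R^N\to\mathbb R^d$ be the isometry that places $u/\sqrt2$ on the outer coordinates of both views.

**Lemma D.1.** *There are absolute constants $C_0,M_0$ with the following property. Let $1\le k\le r/2$ and $p\wedge q\ge N+r$. Let $H\in\mathbb R^{N\times k}$ be an unknown matrix with orthonormal $s$-sparse columns. Let $\vartheta$ be known, and suppose that either*

*(i) $\vartheta\ge4$, or (ii) $N\le200r$ and $\vartheta\ge C_0\sqrt{n/r}$.*

*A randomized polynomial-time map sends $2n$ independent draws from $\mathcal N(0,I_N+\vartheta HH^\top)$ to a dataset within total variation $1/50$ of a mixture of $n$-samples from models in $\mathcal C(r,s,1/8;M_0)$. In each of these models, the columns of $EH$ are among the $r$ canonical pairs, up to scale, and $E^\top P^\star E=HH^\top$.*

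*Proof.* **Step 1: The models.** We use case (ii) only when $\vartheta<4$. Set

$$\text{(i)}\ \ \kappa=0,\ \ \Omega=\begin{pmatrix}2&1\\1&2\end{pmatrix};\qquad\text{(ii)}\ \ \kappa=\tfrac12,\ \ \Omega=\begin{pmatrix}1+\vartheta/4&1/4\\1/4&1+\vartheta/4\end{pmatrix}.$$

Let $m=r-k\ge r/2$, and draw one $N\times m$ standard Gaussian matrix $G$. Given $G$, each observation is built from the following independent parts:

- $m$ pairs $(\xi_i,\xi_i')$ of standard normals with correlation $1/2$;
- $k$ pairs $(\zeta_j,\zeta_j')\sim\mathcal N(0,\Omega)$;
- two vectors $\varepsilon,\varepsilon'\sim\mathcal N(0,I_N)$.

The outer variables are

$$x_o=H\zeta+(I-HH^\top)\big(\sqrt{\kappa/m}\,G\xi+\sqrt{1-\kappa}\,\varepsilon\big),$$

$$y_o=H\zeta'+(I-HH^\top)\big(\sqrt{\kappa/m}\,G\xi'+\sqrt{1-\kappa}\,\varepsilon'\big).$$

The two views are $(\xi,x_o)$ and $(\xi',y_o)$, padded with independent standard normals.

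An invertible linear map takes $(\xi,x_o)$ to $(\xi,\zeta,(I-HH^\top)\varepsilon)$, and likewise in the second view. The canonical variates are therefore, up to scale, the $m$ pairs $(\xi_i,\xi_i')$ and the $k$ pairs given by $\zeta=H^\top x_o$ and $\zeta'=H^\top y_o$. All $r$ pairs are $s$-sparse and have correlation at least $1/8$. The first $m$ vanish on the outer coordinates, so $E^\top P^\star E=HH^\top$.

The covariance of $(\xi,x_o)$ is $AA^\top$ for a block lower triangular matrix $A$. Its diagonal blocks have singular values in $[2^{-1/2},2^{1/2}]$, and its off-diagonal block has norm at most $\sqrt{\kappa/m}\,\|G\|$. This norm is zero in case (i). In case (ii), it is bounded by an absolute constant with probability at least $0.99$, by (F1) and Markov's inequality. On that event $\|A\|$ and $\|A^{-1}\|$ are bounded, and the same holds in the second view. The model then lies in $\mathcal C(r,s,1/8;M_0)$.

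**Step 2: The mixture over $G$.** Stack the $n$ draws of $\xi$ above those of $\xi'$ to form $\Xi\in\mathbb R^{2n\times m}$. Stack the outer data in the same way to form $O\in\mathbb R^{2n\times N}$. Given $\Xi$, the columns of $\Xi G^\top$ are independent $\mathcal N(0,\Xi\Xi^\top)$. So, given $\Xi$, the matrix $O$ is centered Gaussian with covariance

$$\Gamma_1\otimes I_N+(\Gamma_0-\Gamma_1)\otimes HH^\top,\qquad\Gamma_0=\Omega\otimes I_n,\quad\Gamma_1=\frac\kappa m\Xi\Xi^\top+(1-\kappa)I. \tag{15}$$

**Step 3: The simulation.** Put $\Delta=(\Gamma_0-\Gamma_1)/\vartheta$. We claim that, with probability at least $0.99$,

$$0\preceq\Delta\preceq\tfrac12I\preceq\Gamma_1. \tag{16}$$

In case (i), this holds because $\Gamma_1=I$ and $0\preceq\Gamma_0-I\preceq2I$. In case (ii), $\Gamma_0=\mathbb E\Gamma_1+(\vartheta/4)I$ and $n/r<16/C_0^2$. For large $C_0$, (F1) gives $\mathbb E\|\Gamma_1-\mathbb E\Gamma_1\|\le C\sqrt{n/r}\le\vartheta/400$. Markov's inequality proves the claim.

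Let $\mathbf Z\in\mathbb R^{2n\times N}$ be the input. Generate $\Xi$ and an independent standard Gaussian matrix $\mathbf Z'$. If (16) holds, set

$$O=\Delta^{1/2}\mathbf Z+(\Gamma_1-\Delta)^{1/2}\mathbf Z',$$

and otherwise set $O=\mathbf Z'$. Under (16), the conditional covariance of $O$ is $\Delta\otimes(I+\vartheta HH^\top)+(\Gamma_1-\Delta)\otimes I$, which equals (15). The map does not use $H$. The two exceptional events cost at most $1/50$ in total variation. ∎

### D.2 Proof of Theorem 3.4

Put $\nu=\lfloor(s\wedge r)/2\rfloor$, $g=\lfloor r/(2\nu)\rfloor$, $k=\nu g$ and $N=sg$. Then $r/4\le k\le r/2$. Also $N\le3r/2$ if $s\le r$, and $N=s$ otherwise. Let $H$ be block diagonal with $g$ blocks, each consisting of the first $\nu$ columns of an independent Haar matrix in $SO(s)$.

Say that a matrix $A$ *succeeds* if $\|A-HH^\top\|_F^2\le r/40$. Suppose that a fixed $A$ succeeds for some realization $H_0$. Any $H$ for which it succeeds then satisfies

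$$2k-2\|H_0^\top H\|_F^2=\|HH^\top-H_0H_0^\top\|_F^2\le r/10\le2k/5,$$

so $\|H_0^\top H\|_F^2\ge4k/5$. On the other hand, $\mathbb E\|H_0^\top H\|_F^2=k\nu/s\le k/2$. By (F2), $A$ succeeds with prior probability at most $e^{-c_1sk}$, for an absolute $c_1>0$.

If $s>r$, take $\vartheta=4$, so that $n\vartheta^2\le32cs$. If $s\le r$, take $\vartheta=C_0\sqrt{n/r}$, so that $n\vartheta^2\le4C_0^2c^2s$. The divergence of $2n$ spiked observations from standard Gaussian ones is

$$nk\big(\vartheta-\log(1+\vartheta)\big)\le nk\vartheta^2/2 .$$

By (F3), every estimator based on these observations succeeds with probability at most

$$\frac{n\vartheta^2}{2c_1s}+\frac{\log2}{c_1sk}.$$

Since $1\le n\le2crs$, we have $sk\ge1/(8c)$. The bound is thus at most $1/4$ for small $c$.

If the theorem failed for some $\widehat P$, Lemma D.1 would give an estimator $E^\top\widehat PE$ that succeeds with probability at least $1/2-1/50$. This is a contradiction. ∎

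### D.3 Proof of Theorem 3.5

Suppose that such an estimator exists. Extra samples can be discarded, so we may assume $\beta>1/2$. Choose $\epsilon>0$ with $4\epsilon<\alpha+1/2-\beta$, which also gives $4\epsilon<1-\beta$. Set

$$N=200r,\quad D=\lceil nr^\epsilon\rceil,\quad D'=\lceil n^{3/2}r^{3\epsilon-1/2}\rceil,\quad k=\lceil\sqrt n\rceil,\quad B=\lceil\log^2r\rceil .$$

For large $r$ we have $D'\le D\le N$, and $nB=o(D)$. Consider planted clique with $2D$ vertices and clique size $2k$. The hypothesis applies, since $\log k/\log D\to\beta/(2\beta+2\epsilon)<1/2$.

**Step 1: From the graph to a spiked sample.** Take the adjacency block between the first $D$ vertices and the next $D'$. Under the alternative, let $I$ and $J$ be its clique rows and columns. Chebyshev's inequality for hypergeometric variables gives

$$|I|=(1+o_P(1))\sqrt n,\qquad|J|=(1+o_P(1))\,r^{\beta-1/2+2\epsilon}. \tag{17}$$

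In particular, $1\le|J|\le s$ with probability tending to one.

Let $\sigma=1/\log r$, and let $\phi_\sigma$ be the $\mathcal N(\sigma,1)$ density. Replace each entry 1 by a draw from $\phi_\sigma$. Replace each entry 0 by a draw from the density proportional to $(2\phi_0-\phi_\sigma)_+$. The image of a fair bit is within total variation

$$\int(\phi_\sigma-2\phi_0)_+\le\mathbb P\big(\mathcal N(\sigma,1)>\sigma^{-1}\log2\big)\le e^{-c\log^2r}$$

of a standard normal. Append standard Gaussian columns to reach $N$ columns. Up to total variation $o(1)$, we now have a standard Gaussian matrix, plus the mean $\sigma\mathbf 1_I\mathbf 1_J^\top$ under the alternative.

Multiply on the left by a Haar orthogonal matrix and keep the first $2nB$ rows. The rotated noise is independent of the rotation. By (F4), given $I$ and $J$, these rows are jointly within total variation $o(1)$ of independent draws from $\mathcal N(0,I_N+\vartheta uu^\top)$, where

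$$u=\mathbf 1_J/\sqrt{|J|},\qquad\vartheta=\sigma^2|I||J|/D .$$

By (17), $\vartheta=(1+o_P(1))\sigma^2r^\epsilon\sqrt{n/r}$, which exceeds $C_0\sqrt{n/r}$ with probability tending to one. Under the null, the rows are standard Gaussian. We may work with these exact laws, at a total cost of $o(1)$.

**Step 2: The test.** The value of $\vartheta$ is unknown, but it has the form $\sigma^2j/D$ for an integer $j\le DD'$. For each such value that is at least $C_0\sqrt{n/r}$, proceed as follows.

Split the rows into $B$ groups of $2n$. Apply an independent uniform signed permutation matrix $O_i$ to the observations in group $i$. Pass them through the map of Lemma D.1 with one hidden column, and run the estimator to obtain a projector $\widehat P_i$. Put

$$A_i=O_i^\top E^\top\widehat P_iEO_i$$

if $\operatorname{rank}\widehat P_i\le2r$, and $A_i=0$ otherwise. Then $0\preceq A_i\preceq I_N$ and $\operatorname{tr}A_i\le N/100$.

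Reject the null if $\|\sum_iA_i\|\ge B/5$ for at least one candidate value. This takes polynomial time.

**Step 3: Error probabilities.** Under the null, the permuted observations are independent of $O_i$. Averaging over $O_i$ gives $\mathbb EA_i\preceq I_N/100$. For each candidate value, the $A_i$ are independent. By (F5) and a union bound, the rejection probability is at most

$$DD'N(e/20)^{B/5}\to0 .$$

Under the alternative, condition on sets $I,J$ for which $1\le|J|\le s$ and $\vartheta\ge C_0\sqrt{n/r}$, and consider the correct candidate value. By Lemma D.1 and (8), the events $\{u^\top A_iu\ge1/2\}$ each have probability at least $0.48$, and they are independent. At least $2B/5$ of them occur with probability tending to one. The test then rejects.

Both error probabilities tend to zero, which contradicts the planted clique hypothesis. ∎
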